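\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\profit}{U^{\textnormal{P}}}
\newcommand{\SUP}{\textnormal{SUP}}
\newcommand{\OPTB}{\textnormal{OPT}_{\textnormal{B}}}
\newcommand{\OPTD}{\textnormal{OPT}_{\textnormal{D}}}
\newcommand{\ALG}{\textnormal{ALG}}
\newcommand{\Mech}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Learning to Assign Tasks Truthfully to Competing Agents:\\ Samples Suffice for One Task but Not for Two}
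\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bollini, Castiglioni, and Marchesi compute optimal or near-optimal mechanisms for assigning tasks to $N$ independent agents who have private success probabilities and costs and are paid only upon success. Their algorithms take the prior as input. We determine when samples can replace it, keeping exact incentive compatibility. For one task, $\widetilde\Theta(N/\epsilon^2)$ samples are necessary and sufficient for an additive loss of $\epsilon$, regardless of the number $K$ of types. For two tasks and $N\ge2$ agents, no number of samples independent of $K$ guarantees more than a $1/N$ fraction of the optimal profit. This holds even when the agents are identically distributed and the benchmark must have dominant strategies and never pay more than a task's reward. Under this cap on payments, the factor $N$ is exactly tight. We then show that, with two tasks, $\Theta(NK/\epsilon^2)$ samples are necessary and sufficient to compete with the capped dominant-strategy benchmark. Finally, we give one instance with three agents, two tasks, at most three types per agent, and a single unknown probability in which no finite sample yields a Bayesian incentive-compatible mechanism with an additive loss below $1/36$, except for countably many values of that probability.
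\end{abstract}

\clearpage
\tableofcontents
\newpage

\section{Introduction}

A principal who delegates a task must choose a suitable agent and then motivate that agent to work. Bollini, Castiglioni, and Marchesi~\cite{BCM26} study both problems in a model where each agent privately knows its success probabilities and effort costs, and where payments are made only for completed tasks. For one task, they derive an optimal mechanism in the style of Myerson~\cite{Mye81}. For several tasks and a constant number of agents, they approximate the supremum profit to any accuracy in polynomial time.

Both results assume that the principal knows the distribution of the agents' types exactly. In auctions with independent bidders and bounded values, this assumption can be removed. Sample access to the prior suffices for near-optimal revenue, with one item~\cite{GHZ19} and with several~\cite{GW21,COVZ21}, and the number of samples does not depend on how many types there are. Bounded contracts for a single agent can be learned as well~\cite{DFPS25}. This suggests the following question:
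\begin{quote}
How much of the optimal profit from task assignment can a principal secure if the prior is known only through samples?
\end{quote}

The answer turns on the observation that underlies the single-task mechanism of~\cite{BCM26}. Multiplying all the success probabilities and costs of a type by the same number leaves its incentives unchanged. It does change the value of that type to the principal. Hence two types can have almost the same incentives although one should receive a task and the other should leave it to a competitor. With one task, incentives order the types along a line, and the principal only has to learn thresholds. With two tasks, incentives vary over a plane, and lotteries can select any subset of the types on a convex curve. A principal who knows the prior can exploit this freedom, while a principal who has only samples cannot.

\subsection{Our Contributions}

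A learner knows the possible types, observes independent type profiles, and outputs a direct mechanism. As in~\cite{BCM26}, the mechanism must be individually rational and exactly Bayesian incentive-compatible (BIC) under the true prior. We call a mechanism \emph{capped} if no payment exceeds the reward of a task. Our lower bounds allow the learner unlimited payments and computation, and compare it with a capped mechanism. Our learning algorithms output capped, dominant-strategy incentive-compatible (DSIC) mechanisms.

\paragraph{Single task: samples replace the prior}
We show that the mechanism of~\cite{BCM26}, computed from $O(N\epsilon^{-2}\log(N/\epsilon))$ samples, loses at most $\epsilon$ in expectation (Theorem~\ref{thm:single}). The bound does not depend on the number $K$ of types per agent, and it is optimal up to the logarithm (Theorem~\ref{thm:dsic}).

\paragraph{Two tasks: a tight factor of $N$}
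Our main result is that this guarantee fails as soon as there is a second task. Fix $N\ge2$, numbers $q,\epsilon\in(0,1)$, and any sample size. We construct a type set such that every learner, for some prior shared by all the agents, satisfies
\[
\text{learner's profit}\le q+\epsilon,
\qquad\text{while}\qquad
\text{optimal profit}\ge 1-(1-q)^N-\epsilon
\]
(Theorem~\ref{thm:main}). The second bound is attained by a capped DSIC mechanism. With $q=(\ln N)/N$ and $N$ large, an informed principal earns almost a full reward and the learner earns almost nothing. With $q$ small and $\epsilon$ much smaller, the ratio approaches $N$. The lower bound persists if the mechanism may draw secret samples whenever it is run, a resource that suffices for exact BIC in auctions. We also show that the factor $N$ is the best possible. For any number of tasks, a sample size independent of $K$ suffices to earn a $1/N$ fraction of the best capped BIC profit, up to an additive $\epsilon$ (Proposition~\ref{prop:upper}).

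\paragraph{Few types: dominant-strategy and Bayesian benchmarks}
We next let the sample size depend on $K$. With two tasks, competing with the best capped DSIC mechanism takes $\Theta(NK/\epsilon^2)$ samples (Theorem~\ref{thm:dsic}). Thus, up to constants, nothing improves on learning the entire prior in total variation. Competing with the best BIC mechanism can be impossible. We give fixed type sets with $N=3$, two tasks, and $K=3$, in which only one probability is unknown. For all but countably many values of this probability, any given learner has probability zero of producing a BIC and individually rational mechanism that loses less than $1/36$ (Theorem~\ref{thm:bic}). The multi-task approximation scheme of~\cite{BCM26} therefore has no counterpart that computes its mechanism from a finite sample.

\subsection{Related Work}

The model, the critical values, and the optimal single-task mechanism are due to~\cite{BCM26}, which does not consider learning. We know of no earlier sample complexity bounds for this model.

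For single-item auctions, the study of sample complexity goes back to~\cite{CR14,MR15}. The bound $\widetilde\Theta(N/\epsilon^2)$ for values in $[0,1]$ is proved in~\cite{GHZ19} by means of revenue monotonicity. It corresponds to the case of our single-task problem in which all success probabilities equal one. We handle private success probabilities by a uniform convergence argument. Our $O(NK/\epsilon^2)$ upper bound applies the general result of~\cite{GHTZ21} on product distributions.

With several items, a single buyer with correlated values can require a number of samples exponential in the number of items~\cite{DHN14}. For a fixed number of items, however, finitely many samples yield a near-optimal approximately BIC auction~\cite{GW21}. Exact BIC can be restored when the mechanism has sample access at run time~\cite{DHKN21,COVZ21}. Our main theorem excludes such a conclusion for two tasks.

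In contract design, \cite{ZBY+23} study online learning with one agent. The closest work to ours is~\cite{DFPS25}, which learns a contract from sampled types. It shows that bounded contracts are learnable and that unbounded contracts are not. Our impossibility results hold against bounded payments, and they arise from competition between agents for a task.

Several ingredients of our proofs are familiar. Types in convex position, each with its own lottery, appear in the revenue gaps of~\cite{BCKW15,HN19}. The infinite VC dimension of planar convex sets is a standard obstacle to learning (see~\cite{BEHW89} for the general theory), and our coordinate-by-coordinate arguments follow Assouad's method~\cite{Tsy09}. Sharing a small part of the profit with an agent to absorb rounding errors is also standard~\cite{DHN14,DRT21}. The difficulty of eliciting information that matters to the designer but not to the agent is a theme of~\cite{JM01}. Our last example concerns mechanisms that are BIC under more than one prior, as in locally robust implementation~\cite{JMM12}.

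\section{Preliminaries}

We first recall the model of~\cite{BCM26}, and then define the learning problem.

\subsection{Task Assignment}

There are $N$ agents and $M$ tasks, and each completed task is worth $1$ to the principal. Agent $i$ has a set $\Theta_i$ of at most $K$ types.\footnote{In~\cite{BCM26} the type sets are taken to have equal size. Their single-task results do not use this convention.} If type $\theta_i$ works on task $m$, it pays a cost $c_{\theta_i,m}\in[0,1]$ and succeeds with probability $p_{\theta_i,m}\in[0,1]$. If it does not work, it pays nothing and the task fails. The type profile $\theta$ is drawn from a product distribution $\mu=\mu_1\times\dots\times\mu_N$ with full support.

An allocation $t$ gives each agent $i$ a task $t_i\in[M]$ or nothing, and uses each task at most once. An idle agent has success probability and cost zero. Given reports $\theta$, a mechanism $\Mech=(y,\sigma)$ chooses allocation $t$ with probability $y(t|\theta)$ and promises agent $i$ the payment $\sigma_i(t|\theta)\ge0$ upon success. Its profit is
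\[
\profit_\mu(\Mech)\coloneqq\E_{\theta\sim\mu}\sum_t y(t|\theta)\sum_{i\in[N]}p_{\theta_i,t_i}\bigl(1-\sigma_i(t|\theta)\bigr).
\]
The mechanism is \emph{individually rational} (IR) if $\sigma_i(t|\theta)p_{\theta_i,t_i}\ge c_{\theta_i,t_i}$ whenever $y(t|\theta)>0$. It is BIC under $\mu$ if, for every agent $i$ and all $\theta_i,\hat\theta_i\in\Theta_i$,
\begin{multline}\label{eq:bic}
\E_{\theta_{-i}}\sum_t y(t|\theta_i,\theta_{-i})\bigl(\sigma_i(t|\theta_i,\theta_{-i})p_{\theta_i,t_i}-c_{\theta_i,t_i}\bigr)\\
\ge \E_{\theta_{-i}}\sum_t y(t|\hat\theta_i,\theta_{-i})\bigl[\sigma_i(t|\hat\theta_i,\theta_{-i})p_{\theta_i,t_i}-c_{\theta_i,t_i}\bigr]_+ .
\end{multline}
Here $[r]_+=\max\{r,0\}$ accounts for the option of not working after a misreport. The mechanism is DSIC if the inequality holds for each $\theta_{-i}$ separately. We call it \emph{valid} for $\mu$ if it is IR and BIC under $\mu$, and \emph{capped} if all its payments are at most $1$.

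Let $x_{i,\theta_i,m}$ be the probability that agent $i$ receives task $m$ when it reports $\theta_i$ and the other reports are drawn from $\mu_{-i}$. Let $\beta_{i,\theta_i,m}$ be the corresponding expectation of $\sigma_i\cdot\one\{t_i=m\}$. For a fixed mechanism, these interim quantities do not depend on $\mu_i$. Equation~\eqref{eq:bic} implies that, for every set of tasks $W\subseteq[M]$,
\begin{equation}\label{eq:interim}
\sum_{m\in[M]}\bigl(p_{\theta_i,m}\beta_{i,\theta_i,m}-c_{\theta_i,m}x_{i,\theta_i,m}\bigr)
\ge\sum_{m\in W}\bigl(p_{\theta_i,m}\beta_{i,\hat\theta_i,m}-c_{\theta_i,m}x_{i,\hat\theta_i,m}\bigr).
\end{equation}

\subsection{Learning from Samples}

We use three benchmarks. As in~\cite{BCM26}, $\SUP(\mu)$ is the supremum profit of valid mechanisms. We write $\OPTB(\mu)$ for the largest profit of a capped valid mechanism, and $\OPTD(\mu)$ for the largest profit of a capped, IR, DSIC mechanism. Both maxima exist by compactness, and
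\[
\OPTD(\mu)\le\OPTB(\mu)\le\SUP(\mu).
\]

\begin{definition}\label{def:learner}
An \emph{$S$-sample learner} knows the type sets and their parameters. It receives $S$ independent type profiles drawn from $\mu$ and outputs a mechanism $\Mech$, possibly at random. Let $V_\mu(\Mech)\coloneqq[\profit_\mu(\Mech)]_+$ if $\Mech$ is valid for $\mu$, and $V_\mu(\Mech)\coloneqq0$ otherwise. The profit of the learner is $\ALG(\mu)\coloneqq\E[V_\mu(\Mech)]$.
\end{definition}

Thus a learner may output an invalid or loss-making mechanism at no penalty beyond earning zero. This only strengthens the lower bounds, and our algorithms never do so. We write $\hat\mu_i$ for the empirical distribution of the sampled types of agent $i$, and $\hat\mu\coloneqq\hat\mu_1\times\dots\times\hat\mu_N$.

\section{Learning an Optimal Mechanism for a Single Task}\label{sec:single}

In this section $M=1$, and we omit the task index. Following~\cite{BCM26}, we assume $p_{\theta_i}>0$ and call $v_{\theta_i}\coloneqq c_{\theta_i}/p_{\theta_i}$ the \emph{critical value}. We order $\Theta_i$ by increasing critical value, breaking ties by decreasing success probability. A \emph{prefix} is an initial segment of this order.

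\subsection{Priority mechanisms}

\begin{definition}
A \emph{priority mechanism} is given by nonincreasing score functions $\phi_i:\Theta_i\to\mathbb R$ such that $\phi_i(\theta_i)\le0$ whenever $v_{\theta_i}>1$. Agents are ranked by score, with ties broken by index. The first agent wins the task if its score is positive. Its payment is the largest critical value among the types with which it would have won, given the other reports.
\end{definition}

For fixed $\theta_{-i}$, the winning types of agent $i$ form a prefix. They all receive the same payment, which is at least their critical values and at most those of the losing types. Hence priority mechanisms are capped, IR, and DSIC. We use the following result.

\begin{theorem}[{\cite[Theorem 3.9 and Proposition 3.10]{BCM26}}]\label{thm:source}
For $M=1$, the priority mechanism whose scores are the ironed virtual utilities of $\mu$ has profit $\SUP(\mu)$. These scores can be computed in polynomial time.
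\end{theorem}

These scores do meet our condition on types with $v_{\theta_i}>1$. The virtual utility of a type in~\cite{BCM26} is at most $p_{\theta_i}(1-v_{\theta_i})$, so it is negative for such a type and for all later ones. The ironed value is at most the average virtual utility of that type and the later types of its ironing interval, so it is negative too.

Our learner outputs a priority mechanism that maximizes $\profit_{\hat\mu}$. To find one, apply Theorem~\ref{thm:source} to the observed types with prior $\hat\mu$. Then give each unobserved type the score of the next observed type, or score zero if there is none. This extension changes neither allocations nor payments on observed types. It is a maximizer because every priority mechanism, restricted to the observed types, is valid for $\hat\mu$.

\subsection{Uniform convergence}

The analysis needs only that the probability and the expected output of every prefix are estimated well. For a distribution $\nu$ and a function $f$, we write $\nu f$ for the mean of $f$ under $\nu$. The next lemma is a routine consequence of Bernstein's inequality.\footnote{The proof is in Appendix~\ref{app:single}.}

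\begin{lemma}\label{lem:conc}
Let $\Lambda\coloneqq\ln(2NS)/S$. There is an absolute constant $C$ such that the following holds with probability at least $1-1/S$. For every agent $i$, every prefix $P\subseteq\Theta_i$, and both $f=\one_P$ and $f=p\cdot\one_P$,
\[
|\hat\mu_if-\mu_if|\le C\Bigl(\sqrt{\Lambda\min\{\mu_if,\hat\mu_if\}}+\Lambda\Bigr).
\]
\end{lemma}

An agent affects the profit only when it is ranked first or second. This allows us to combine the errors of the $N$ agents at a cost of $\sqrt N$.

\begin{lemma}\label{lem:uniform}
On the event of Lemma~\ref{lem:conc}, every priority mechanism $\Mech$ satisfies
\[
|\profit_{\hat\mu}(\Mech)-\profit_\mu(\Mech)|\le3C\bigl(\sqrt{2N\Lambda}+N\Lambda\bigr).
\]
\end{lemma}
\begin{proof}
Let $\pi(\theta)\in[0,1]$ be the profit of $\Mech$ at profile $\theta$. Fix $i$ and $\theta_{-i}$. Let $P$ be the prefix of types with which $i$ wins, and let $\alpha\in[0,1]$ be their common payment. Let $Q=Q_i(\theta_{-i})\supseteq P$ be the prefix of types with which $i$ has a positive score and is ranked first or second.

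\paragraph{Dependence on one agent}
If no other agent has a positive score, then $\pi(\cdot,\theta_{-i})=(1-\alpha)p\one_P$. Otherwise, let $j$ be the best-ranked other agent. Agent $j$ wins whenever $\theta_i\notin P$. Let $h(\theta_i)$ be the resulting profit, and set $h=1$ on $P$. Then
\[
\pi(\cdot,\theta_{-i})=h-\one_P+(1-\alpha)p\one_P .
\]
As $\theta_i$ moves later in the order, the winning prefix of $j$ can only grow, and so can its payment. Hence $h$ is nonincreasing and is at least the profit $h_0\ge0$ obtained when agent $i$ is removed. If $\theta_i\notin Q$, then either the score of $i$ is nonpositive or some agent other than $j$ outranks $i$. In both cases $i$ does not affect the winning prefix of $j$, so $h(\theta_i)=h_0$. Therefore $h-h_0$ is a nonnegative combination, of total weight at most $1$, of indicators of prefixes contained in $Q$.

In all cases, $\pi(\cdot,\theta_{-i})$ is a constant plus a combination, of total absolute weight at most $3$, of functions $f\le\one_Q$ covered by Lemma~\ref{lem:conc}.

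\paragraph{Combining the agents}
For $\lambda\in[0,1]$, let $\nu^\lambda$ be the product of the distributions $\nu_i^\lambda\coloneqq(1-\lambda)\mu_i+\lambda\hat\mu_i$. Each function $f$ above satisfies $\min\{\mu_if,\hat\mu_if\}\le\nu_i^\lambda f\le\nu_i^\lambda(Q)$. Thus
\begin{align*}
\Bigl|\frac{d}{d\lambda}\E_{\nu^\lambda}[\pi]\Bigr|
&=\Bigl|\sum_{i}\E_{\theta_{-i}\sim\nu^\lambda_{-i}}\bigl[(\hat\mu_i-\mu_i)\pi(\cdot,\theta_{-i})\bigr]\Bigr|\\
&\le3C\sum_i\Bigl(\sqrt{\Lambda\Pr\nolimits_{\nu^\lambda}[\theta_i\in Q_i(\theta_{-i})]}+\Lambda\Bigr)
\le3C\bigl(\sqrt{2N\Lambda}+N\Lambda\bigr).
\end{align*}
The first inequality uses Jensen's inequality. The second uses Cauchy--Schwarz and the fact that at most two of the events $\theta_i\in Q_i(\theta_{-i})$ hold at any profile. Integrating over $\lambda$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:single}
For $M=1$ and $\epsilon\in(0,1/2]$, there is a polynomial-time learner that uses $S=O(N\epsilon^{-2}\log(N/\epsilon))$ samples, always outputs a capped, IR, DSIC mechanism, and satisfies $\ALG(\mu)\ge\SUP(\mu)-\epsilon$ for every prior $\mu$.
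\end{theorem}
\begin{proof}
By Theorem~\ref{thm:source}, some priority mechanism earns $\SUP(\mu)$. By Lemma~\ref{lem:uniform}, the empirical maximizer loses at most $6C(\sqrt{2N\Lambda}+N\Lambda)$ on the event of Lemma~\ref{lem:conc}. Outside that event it loses at most $1$. Its expected loss is at most $6C(\sqrt{2N\Lambda}+N\Lambda)+1/S$, which is at most $\epsilon$ for the stated $S$.
\end{proof}

\section{Price of an Unknown Prior}\label{sec:price}

We now turn to two or more tasks. We show that the best ratio attainable with a sample size independent of $K$ is exactly $N$, against both capped benchmarks.

Both directions use mechanisms built from menus. An \emph{option} $o=(x,\alpha)$ assigns task $m$ with probability $x_m$ and payment $\alpha_m\in[0,1]$, where $\sum_mx_m\le1$. If a type $\theta$ of one agent takes $o$ and works exactly on the tasks in $W$, then its utility and the principal's profit are
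\[
u_\theta(o,W)\coloneqq\sum_{m\in W}x_m(p_{\theta,m}\alpha_m-c_{\theta,m}),
\qquad
\pi_\theta(o,W)\coloneqq\sum_{m\in W}x_mp_{\theta,m}(1-\alpha_m)\in[0,1].
\]
A \emph{menu} is a finite nonempty set of options. A type \emph{chooses} a pair $(o,W)$ that maximizes its utility, with ties broken in favor of the principal and then by a fixed rule.

Given a menu for each agent, the \emph{sequential mechanism} visits the agents in order. At each agent it draws from the option chosen by the reported type, withholding any task outside the chosen set $W$. It stops as soon as some task is assigned. This mechanism is capped. It is IR because a chosen set $W$ contains no task that contributes negative utility. It is DSIC because an agent's report does not affect whether it is visited, and any deviation gives a visited agent the utility of some pair $(o,W)$ from its menu.

\subsection{Selecting an arbitrary set of types}

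Our construction pairs each able type with a weak twin that has almost the same incentives. The following form of the usual monotonicity argument shows that no mechanism can favor the able type over its twin.

\begin{lemma}\label{lem:twin}
Let $\theta,\theta'\in\Theta_i$ and $s>0$. Suppose that $p_{\theta',m}=s\,p_{\theta,m}$ for all $m$, that $c_{\theta',m}=s\,c_{\theta,m}$ for all $m\ne1$, and that $c_{\theta',1}<s\,c_{\theta,1}$. Then every BIC mechanism satisfies $x_{i,\theta',1}\ge x_{i,\theta,1}$.
\end{lemma}
\begin{proof}
Write Equation~\eqref{eq:interim} with $W=[M]$ for $\theta$ reporting $\theta'$, and for $\theta'$ reporting $\theta$. Divide the second inequality by $s$ and add it to the first. All the payments cancel, as do the costs of the tasks $m\ne1$. What remains is $(c_{\theta,1}-c_{\theta',1}/s)(x_{i,\theta',1}-x_{i,\theta,1})\ge0$.
\end{proof}

Fix an integer $n\ge1$ and $\gamma\in(0,1/4]$. For $k\in[n]$ and $b\in\{0,1\}$, define
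\[
\tau_k\coloneqq\frac kn,\qquad a_{k,b}\coloneqq\frac{\gamma^2}{2(1-2\gamma)}\Bigl(\tau_k^2+\frac b{4n^2}\Bigr)\le\frac54\gamma^2<\gamma .
\]
The two-task type set $\Theta(n,\gamma)$ consists of the following $n$ \emph{pairs}:
\begin{center}
\begin{tabular}{l|cc|cc}
Type & $p_1$ & $c_1$ & $p_2$ & $c_2$\\ \hline
$(k,1)$, able & $1$ & $a_{k,1}$ & $\gamma$ & $\gamma(1-\tau_k)$\\
$(k,0)$, weak & $\gamma$ & $\gamma\,a_{k,0}$ & $\gamma^2$ & $\gamma^2(1-\tau_k)$
\end{tabular}
\end{center}
Lemma~\ref{lem:twin} applies to each pair, with $\theta=(k,1)$, $\theta'=(k,0)$, and $s=\gamma$. Task $2$ is worth at most $\gamma$, and so is task $1$ when it goes to a weak type. The purpose of task $2$ is to place the critical values of the pairs along a parabola. Each pair can then be separated from all the others by a lottery.

\begin{lemma}\label{lem:select}
For every $Z\subseteq[n]$ there is a menu with the following properties. An able type $(k,1)$ with $k\in Z$ yields profit at least $1-2\gamma$. A type $(k,b)$ with $k\notin Z$ is assigned a task with probability $\gamma$.
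\end{lemma}
\begin{proof}
Let option $o_0$ assign task $1$ with probability $\gamma$ and payment $1$. For $j\in[n]$, let option $o_j$ assign task $2$ with probability $\gamma\tau_j$ and payment $1$, and task $1$ with probability $1-\gamma$ and payment $\alpha^j$, where
\[
(1-\gamma)\alpha^j\coloneqq\gamma+\frac{\gamma^2}2\Bigl(\frac1{2n^2}-\tau_j^2\Bigr)\in\Bigl[\gamma-\frac{\gamma^2}2,\ \gamma\Bigr].
\]
In particular, $\gamma\le\alpha^j\le1$. The menu is $\{o_0\}\cup\{o_j:j\in Z\}$.

The critical values of type $(k,b)$ are $a_{k,b}<\gamma$ and $1-\tau_k<1$, so it strictly prefers to work on every task offered. Divide its utility by its success probability on task $1$. Option $o_0$ then gives $\gamma(1-a_{k,b})$, and option $o_j$ gives $(1-\gamma)(\alpha^j-a_{k,b})+\gamma^2\tau_j\tau_k$. The advantage of $o_j$ over $o_0$ is
\[
(1-\gamma)\alpha^j-\gamma-(1-2\gamma)a_{k,b}+\gamma^2\tau_j\tau_k
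=\frac{\gamma^2}2\Bigl(\frac{2-b}{4n^2}-(\tau_j-\tau_k)^2\Bigr).
\]
This is positive for $j=k$. It is negative for $j\ne k$, since then $(\tau_j-\tau_k)^2\ge1/n^2$. Hence both types of pair $k$ choose $o_k$ if $k\in Z$, and $o_0$ otherwise. An able type that chooses $o_k$ yields $(1-\gamma)(1-\alpha^k)\ge1-2\gamma$.
\end{proof}

\subsection{The lower bound}

We let a random $q$ fraction of the pairs consist almost entirely of able types, and the rest almost entirely of weak types. An informed principal selects the first kind with Lemma~\ref{lem:select}. A learner does not know the kind of a pair that it has not sampled. If it serves the able type of such a pair, it must also serve the weak one.

\begin{theorem}\label{thm:main}
Let $N\ge2$, $S\ge0$, and $q,\epsilon\in(0,1)$. There is a two-task type set with $K=2\lceil4N^2(S+1)/\epsilon^3\rceil$ types, common to all the agents, with the following property. For every $S$-sample learner there is a prior $\mu$, with identically distributed agents, such that
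\[
\ALG(\mu)\le q+\epsilon\qquad\text{and}\qquad\OPTD(\mu)\ge1-(1-q)^N-\epsilon .
\]
\end{theorem}
\begin{proof}
Use the type set $\Theta(n,\gamma)$ with $n\coloneqq K/2$ and $\gamma\coloneqq\epsilon/(4(N+2))$. For $z\in\{0,1\}^n$, let $\mu^z$ be the prior under which, for each $k$, every agent has type $(k,z_k)$ with probability $(1-\gamma)/n$ and type $(k,1-z_k)$ with probability $\gamma/n$. We draw the coordinates of $z$ independently, with $\Pr[z_k=1]=q$.

\paragraph{Profit with a known prior}
Let $Z\coloneqq\{k:z_k=1\}$ and $f\coloneqq|Z|/n$. Run the sequential mechanism with the menu of Lemma~\ref{lem:select} for every agent. With probability $1-(1-f)^N$, some agent belongs to a pair in $Z$. The first such agent is visited with probability at least $(1-\gamma)^{N-1}$, and it is able with probability $1-\gamma$. No assignment yields negative profit, so
\[
\OPTD(\mu^z)\ge(1-\gamma)^N(1-2\gamma)\bigl(1-(1-f)^N\bigr)\ge1-(1-f)^N-\frac\epsilon4 .
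\]
Call $z$ \emph{typical} if $f\ge q-\epsilon/(2N)$. The function $f\mapsto1-(1-f)^N$ is increasing and $N$-Lipschitz on $[0,1]$. Hence every typical $z$ satisfies the claimed bound on $\OPTD$. By Chebyshev's inequality, $z$ fails to be typical with probability at most $N^2/(n\epsilon^2)\le\epsilon/4$.

\paragraph{Changing one pair}
For a mechanism $\Mech$, let $X^z_{k,b}(\Mech)\coloneqq\sum_ix_{i,(k,b),1}\in[0,N]$, where the interim probabilities are computed under $\mu^z$. Let $\Mech^z$ be the output of the learner on a sample from $\mu^z$, and define
\[
r_{k,1}(z)\coloneqq\E\bigl[\one\{\Mech^z\text{ is valid for }\mu^z\}\,X^z_{k,1}(\Mech^z)\bigr],
\qquad
r_{k,0}(z)\coloneqq\E\bigl[X^z_{k,0}(\Mech^z)\bigr].
\]
Suppose that $z_k=1$, and let $z'$ be obtained by setting this coordinate to $0$. The distributions of one agent's type under $\mu^z$ and $\mu^{z'}$ are within total variation distance $1/n$. This has two consequences. First, $|X^z_{k,0}(\Mech)-X^{z'}_{k,0}(\Mech)|\le N(N-1)/n$ for every $\Mech$. Second, a sample consists of $NS$ independent types, so the laws of $\Mech^z$ and $\Mech^{z'}$ are within total variation distance $NS/n$. Therefore
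\begin{equation}\label{eq:flip}
r_{k,1}(z)\le r_{k,0}(z)\le r_{k,0}(z')+\Delta,
\qquad\text{where }\Delta\coloneqq\frac{N^2(S+1)}n\le\frac\epsilon4 .
\end{equation}
The first inequality is Lemma~\ref{lem:twin}.

\paragraph{Profit of the learner}
For $b\in\{0,1\}$, let
\[
R_b\coloneqq\frac{1-\gamma}n\sum_{k\in[n]}\E_z\bigl[\one\{z_k=b\}\,r_{k,b}(z)\bigr].
\]
Every mechanism, valid or not, assigns task $1$ at most once. Hence $R_0+R_1\le1$. Averaging Equation~\eqref{eq:flip} over the coordinates other than $k$, and then over $k$, gives $R_1/q\le R_0/(1-q)+\Delta$. It follows that $(1-q)R_1\le q(1-R_1)+\Delta$, that is, $R_1\le q+\Delta$.

Since payments are nonnegative, the profit of a mechanism is at most $2\gamma$ plus the probability that task $1$ goes to an able type. The able types $(k,1)$ with $z_k=0$ contribute at most $N\gamma$ to this probability. Consequently,
\[
\E_z[\ALG(\mu^z)]\le R_1+(N+2)\gamma\le q+\frac\epsilon2 .
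\]
As $\ALG$ is nonnegative, some typical $z$ satisfies $\ALG(\mu^z)\le(q+\epsilon/2)/(1-\epsilon/4)\le q+\epsilon$.
\end{proof}

\begin{corollary}\label{cor:ratio}
For all $N\ge2$, $M\ge2$, and $1\le\rho<N$, there is an $\epsilon>0$ such that no sample size independent of $K$ guarantees $\ALG(\mu)\ge\OPTD(\mu)/\rho-\epsilon$ on all instances.
\end{corollary}
\begin{proof}
Choose $q$ so small that $1-(1-q)^N>\rho q$. Then choose $\epsilon$ so small that $q+2\epsilon<(1-(1-q)^N-\epsilon)/\rho$, and apply Theorem~\ref{thm:main}. Additional tasks with zero success probabilities and costs do not affect its proof.
\end{proof}

The proof of Theorem~\ref{thm:main} uses incentive compatibility only in the first inequality of Equation~\eqref{eq:flip}. This gives two extensions.

\begin{remark}[Secret samples]
Suppose that the sample is drawn in secret whenever the mechanism is run, and that for each prior BIC is required only in expectation over the sample. Equation~\eqref{eq:interim} is linear in the interim quantities, so Lemma~\ref{lem:twin} holds for their expectations. Equation~\eqref{eq:flip} then holds with the indicator removed from $r_{k,1}$, and the theorem follows unchanged.
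\end{remark}

\begin{remark}[Approximate incentives]
Suppose that Equation~\eqref{eq:bic} may be violated by an additive $\eta$. Since $a_{k,1}-a_{k,0}\ge\gamma^2/(8n^2)$, the conclusion of Lemma~\ref{lem:twin} holds for our pairs up to an error of $16\eta n^2/\gamma^3$. If $\eta\le\epsilon\gamma^3/(32Nn^2)$, this adds at most $\epsilon/2$ to $\Delta$, and the theorem holds with $q+2\epsilon$ in place of $q+\epsilon$. For fixed $N$ and $\rho<N$, the guarantee in Corollary~\ref{cor:ratio} thus needs $\Omega(\eta^{-1/2})$ samples once $\epsilon$ is a small enough constant.
\end{remark}

\subsection{A matching upper bound}

With one agent there is no competition for the tasks. A small share of the profit then makes the agent resolve near-ties in the principal's favor, so menus can be rounded to a finite grid. Dealing only with the best agent loses a factor of at most $N$.

\begin{proposition}\label{prop:upper}
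For all $N$, $M$, and $\epsilon\in(0,1/2]$, there is a learner that uses $(M/\epsilon)^{O(M)}+O(\epsilon^{-2}\log N)$ samples, always outputs a capped, IR, DSIC mechanism, and satisfies $\ALG(\mu)\ge\OPTB(\mu)/N-\epsilon$ for every prior $\mu$.
\end{proposition}
\begin{proof}
Take a mechanism that attains $\OPTB(\mu)$, and an agent $i$ that contributes at least $\OPTB(\mu)/N$ to its profit. For $\theta\in\Theta_i$, let $o_\theta$ be the option with probabilities $x_{i,\theta,m}$ and payments $\beta_{i,\theta,m}/x_{i,\theta,m}$, where $0/0\coloneqq0$. The contribution of agent $i$ is $\E_{\theta\sim\mu_i}[\pi_\theta(o_\theta,[M])]$. By Equation~\eqref{eq:interim}, the pair $(o_\theta,[M])$ maximizes $u_\theta$ in the menu formed by these options.

Let $\zeta\coloneqq\epsilon/8$. First replace every payment $\alpha$ by $(1-\zeta)\alpha+\zeta$. For every pair $(o,W)$, this turns $u_\theta$ into $u_\theta+\zeta\pi_\theta$ and $\pi_\theta$ into $(1-\zeta)\pi_\theta$. Then round all probabilities and payments down to multiples of $\zeta^2/(M+1)$. This changes each utility and each profit by at most $\zeta^2$.

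Suppose that type $\theta$ now chooses the modified version of $(o,W)$. In terms of the original quantities,
\[
u_\theta(o,W)+\zeta\pi_\theta(o,W)\ge u_\theta(o_\theta,[M])+\zeta\pi_\theta(o_\theta,[M])-2\zeta^2 .
\]
Since $u_\theta(o,W)\le u_\theta(o_\theta,[M])$, we get $\pi_\theta(o,W)\ge\pi_\theta(o_\theta,[M])-2\zeta$. The new profit from $\theta$ is at least $(1-\zeta)\pi_\theta(o,W)-\zeta^2\ge\pi_\theta(o_\theta,[M])-4\zeta$. Hence some menu of grid options, offered to agent $i$ alone, earns at least $\OPTB(\mu)/N-\epsilon/2$.

There are $\Gamma\le(1+(M+1)/\zeta^2)^{2M}$ grid options, and thus at most $N2^\Gamma$ choices of an agent and a menu. The learner outputs the choice with the largest average profit on the sample. Profits lie in $[0,1]$. By Hoeffding's inequality and a union bound, $O((\Gamma+\log N)/\epsilon^2)$ samples make the expected additional loss at most $\epsilon/2$.
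\end{proof}

\section{Few Types}

Theorem~\ref{thm:main} uses more types than samples. We now allow the sample size to grow with $K$. In this regime the dominant-strategy and Bayesian benchmarks behave differently.

\subsection{Competing with dominant-strategy mechanisms}

The set of DSIC mechanisms does not depend on the prior, so it suffices to estimate the prior in total variation. We show that with two tasks this approach is optimal. In the lower bound, each pair is slightly biased toward its able or its weak type, and the learner has to detect the signs of many of these biases.

\begin{theorem}\label{thm:dsic}
Let $N\ge2$, $K\ge3$, and $\epsilon\in(0,1/40]$. Consider the guarantee that $\ALG(\mu)\ge\OPTD(\mu)-\epsilon$ for every prior $\mu$.
\begin{enumerate}
\item For every $M$ and all type sets, $\lceil2M^2NK/\epsilon^2\rceil$ samples suffice.
\item For $M=2$ and suitable type sets, more than $(N-1)\lfloor(K-1)/2\rfloor/(6400\epsilon^2)$ samples are necessary.
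\item For $M=1$ and suitable type sets, more than $(N-1)/(6400\epsilon^2)$ samples are necessary.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first item, output a capped, IR, DSIC mechanism that maximizes $\profit_{\hat\mu}$. We have
\[
\E[\mathrm{KL}(\hat\mu\|\mu)]\le\sum_i\E[\chi^2(\hat\mu_i\|\mu_i)]\le\frac{NK}S .
\]
By the inequalities of Pinsker and Jensen, the expected total variation distance between $\hat\mu$ and $\mu$ is at most $\sqrt{NK/(2S)}$. A capped mechanism earns between $0$ and $M$ at every profile. Hence the expected loss is at most $2M\sqrt{NK/(2S)}\le\epsilon$.

\paragraph{The instance}
For the second item, set
\[
L\coloneqq N-1,\quad n\coloneqq\Bigl\lfloor\frac{K-1}2\Bigr\rfloor,\quad w\coloneqq\frac1{4Ln},\quad\delta\coloneqq20\epsilon\le\frac12,\quad\gamma\coloneqq\frac\epsilon{4(N+3)},
\]
and suppose that $S\le Ln/(6400\epsilon^2)=Ln/(16\delta^2)$. Agent $N$ has a single type, with success probabilities $(1/2,0)$ and zero costs. Each agent $i\in[L]$ has type set $\Theta(n,\gamma)\cup\{\bot\}$, where $\bot$ has success probabilities $(\gamma,\gamma)$ and costs $(1,1)$. Draw $z\in\{-1,1\}^{L\times n}$ uniformly. Under $\mu^z$, agent $i$ has type $(k,1)$ with probability $w(1+\delta z_{ik})$, type $(k,0)$ with probability $w(1-\delta z_{ik})$, and type $\bot$ with the remaining probability $1-1/(2L)$.

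\paragraph{Profit with a known prior}
Run the sequential mechanism that gives agent $i\in[L]$ the menu of Lemma~\ref{lem:select} for $Z_i\coloneqq\{k:z_{ik}=1\}$, and offers task $1$ to agent $N$ at payment zero. Type $\bot$ is never assigned a task. Let $F$ be the probability that some agent $i$ belongs to a pair in $Z_i$. The first such agent is able with probability $(1+\delta)/2$. Thus
\[
\OPTD(\mu^z)\ge(1-\gamma)^{L}\Bigl(F\,\frac{1+\delta}2(1-2\gamma)+\frac{1-F}2\Bigr)\ge\frac{1+\delta F}2-(N+1)\gamma .
\]
By independence, $\E_z[F]=1-(1-1/(4L))^L\ge1-e^{-1/4}\ge1/5$. Hence
\begin{equation}\label{eq:dsic-opt}
\E_z[\OPTD(\mu^z)]\ge\frac12+\frac\delta{10}-(N+1)\gamma .
\end{equation}

\paragraph{Profit of the learner}
Let $P_1$ and $P_0$ be the probabilities that a mechanism gives task $1$ to an able type and to a weak type. Agent $N$ receives this task with probability at most $1-P_1-P_0$. The profit is therefore at most $1/2+(P_1-P_0)/2+2\gamma$. If the mechanism is valid, Lemma~\ref{lem:twin} gives $P_1-P_0\le2\delta w\sum_{i,k}z_{ik}x_{i,(k,1),1}$, and so
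\begin{equation}\label{eq:dsic-alg}
V_{\mu^z}(\Mech)\le\frac12+2\gamma+\delta w\sum_{i\in[L]}\sum_{k\in[n]}z_{ik}\,x_{i,(k,1),1}.
\end{equation}
The right-hand side is at least $1/2-\delta/4>0$, so the bound also holds for invalid mechanisms.

Fix all the coordinates of $z$ except $z_{ik}$. For a given mechanism, $x_{i,(k,1),1}$ does not depend on $z_{ik}$. The Kullback--Leibler divergence between the two remaining priors is
\[
2w\delta\ln\frac{1+\delta}{1-\delta}\le8w\delta^2=\frac{2\delta^2}{Ln}.
\]
By Pinsker's inequality, the two laws of the learner's output are within total variation distance $\sqrt{S\delta^2/(Ln)}\le1/4$. Thus $\E[z_{ik}x_{i,(k,1),1}]\le1/8$, and Equation~\eqref{eq:dsic-alg} gives $\E_z[\ALG(\mu^z)]\le1/2+2\gamma+\delta/32$. Together with Equation~\eqref{eq:dsic-opt}, this yields
\[
\E_z\bigl[\OPTD(\mu^z)-\ALG(\mu^z)\bigr]\ge\frac{11\delta}{160}-(N+3)\gamma=\frac98\epsilon>\epsilon .
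\]

\paragraph{A single task}
For the third item, take $n=1$ and delete task $2$. The informed principal offers the task at payment $\gamma$ to each agent with $z_{i1}=1$ in turn, and then to agent $N$ at payment zero. Both types of the pair accept, and $\bot$ declines. Hence Equation~\eqref{eq:dsic-opt} still holds. The analysis of the learner is unchanged.
\end{proof}

\subsection{Competing with Bayesian mechanisms}

The set of BIC mechanisms does depend on the prior. We show that this alone can prevent learning, even for fixed type sets. Consider the following instance, in which $q\in[2/5,1/2]$ is the only unknown. We denote its prior by $\mu^q$.
\begin{center}
\begin{tabular}{cc|c|cc|cc}
Agent & Type & Probability & $p_1$ & $c_1$ & $p_2$ & $c_2$\\ \hline
$1$ & $\mathsf a$ (able) & $1/3$ & $1$ & $0$ & $1/2$ & $0$\\
 & $\mathsf w$ (weak) & $1/3$ & $1/20$ & $0$ & $1/40$ & $0$\\
 & $\mathsf h$ (high cost) & $1/3$ & $1$ & $1/5$ & $1/2$ & $1/2$\\ \hline
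$2$ & $0$ & $q$ & $0$ & $0$ & $0$ & $0$\\
 & $1$ & $1-q$ & $0$ & $0$ & $1/2$ & $0$\\ \hline
$3$ & (single type) & $1$ & $1/4$ & $0$ & $0$ & $0$
\end{tabular}
\end{center}

The principal wants types $\mathsf a$ and $\mathsf h$ to perform task $1$. It wants to divert type $\mathsf w$ to task $2$, but only when agent $2$ cannot perform that task. Types $\mathsf a$ and $\mathsf w$ are proportional, so both must be exactly indifferent between the two offers. An informed principal arranges this by adjusting a payment to $q$. A mechanism that works for two values of $q$ must instead make them indifferent for each report of agent $2$. It must then either assign tasks inefficiently or vary the payment for task $1$. In the second case, type $\mathsf h$ can misreport and work only when the payment is high.

\begin{lemma}\label{lem:twopriors}
For every $q\in[2/5,1/2]$, a capped mechanism attains $\SUP(\mu^q)$. Moreover, if $\Mech$ is valid for both $\mu^q$ and $\mu^{q'}$ with $q'\ne q$, then $\profit_{\mu^q}(\Mech)\le\SUP(\mu^q)-1/36$.
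\end{lemma}
\begin{proof}
Let $U_0\coloneqq1/4+(1-q)/2$ be the expected reward when agent $3$ performs task $1$ and agent $2$ performs task $2$. Define
\[
U^\star\coloneqq U_0+\frac13\Bigl(\frac{109}{100}+\frac q{40}\Bigr).
\]

\paragraph{A capped mechanism with profit $U^\star$}
If agent $1$ reports $\mathsf a$ or $\mathsf h$, it receives task $1$ with payment $1/5$. If it reports $\mathsf w$, it receives task $2$ with payment $2/(5q)\le1$ when agent $2$ reports $0$, and nothing otherwise. If task $1$ remains, it goes to agent $3$. If task $2$ remains, it goes to agent $2$. These two agents are never paid and have no costs, so their constraints hold.

Every report gives utility $1/5$ to type $\mathsf a$ and utility $1/100$ to type $\mathsf w$. Type $\mathsf h$ gets zero from the truth and cannot get more, since no payment exceeds its critical value for the task. The mechanism is thus valid. Relative to $U_0$, it gains $4/5-1/4=11/20$ on each of $\mathsf a$ and $\mathsf h$, and $(q/2-1/5)/20$ on $\mathsf w$. Its profit is $U^\star$.

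\paragraph{The loss of a valid mechanism}
Let $\Mech$ be valid for $\mu^q$. Let $T_{\theta,e}$ be the expected payment that type $\mathsf a$ collects by reporting $\theta$ and working, given that agent $2$ reports $e\in\{0,1\}$. Put $T_\theta\coloneqq qT_{\theta,0}+(1-q)T_{\theta,1}$. With the same report, type $\mathsf w$ collects $T_\theta/20$, and type $\mathsf h$ collects $T_\theta$ if it always works. Types $\mathsf a$ and $\mathsf w$ have no costs, so their BIC constraints give
\begin{equation}\label{eq:tie}
T\coloneqq T_{\mathsf a}=T_{\mathsf w}\ge T_{\mathsf h}.
\end{equation}
We measure the departure of $\Mech$ from the mechanism above by five nonnegative numbers:
\begin{itemize}
\item $u$ is the expected utility of type $\mathsf h$ when truthful;
\item $\xi$ is the probability that report $\mathsf h$ does not receive task $1$;
\item $A$ is the probability, given report $\mathsf a$, that $e=0$ and agent $1$ receives task $2$;
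\item $B_m$, for $m=1,2$, is the probability, given report $\mathsf w$, that $e=1$ and agent $1$ receives task $m$.
\end{itemize}
The payment $T_{\mathsf h}$ equals $u$ plus the expected cost of type $\mathsf h$. Hence
\begin{equation}\label{eq:rent}
T\ge u+\frac{1-\xi}5 .
\end{equation}

Giving task $1$ to agent $1$ forgoes the reward $1/4$ of agent $3$. Giving it task $2$ forgoes the reward $1/2$ of agent $2$ when $e=1$. Payments to agents $2$ and $3$ can only reduce the profit. Therefore, conditional on the type of agent $1$, the profit exceeds $U_0$ by at most
\begin{align*}
\mathsf a:&\quad\tfrac34(1-A)+\tfrac12A-T,\\
\mathsf h:&\quad\tfrac{11}{20}(1-\xi)-u,\\
\mathsf w:&\quad\tfrac q{40}-\tfrac15B_1-\tfrac{19}{40}B_2-\tfrac1{20}T .
\end{align*}
The first line uses that $\mathsf a$ receives task $1$ with probability at most $1-A$. The second uses that $\mathsf h$ creates surplus $4/5$ on task $1$ and none on task $2$. The third uses that $\mathsf w$ has net value $-1/5$ on task $1$, and net value $1/40$ or $-19/40$ on task $2$ according as $e=0$ or $e=1$. Adding the three lines and applying Equation~\eqref{eq:rent}, we obtain
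\begin{equation}\label{eq:loss}
3\bigl(U^\star-\profit_{\mu^q}(\Mech)\bigr)\ge\tfrac{17}{50}\xi+\tfrac{41}{20}u+\tfrac14A+\tfrac15B_1+\tfrac{19}{40}B_2\ge0 .
\end{equation}
In particular, $\SUP(\mu^q)=U^\star$.

\paragraph{Validity under a second prior}
If $\Mech$ is also valid for $\mu^{q'}$, then the equality $T_{\mathsf a}=T_{\mathsf w}$ in Equation~\eqref{eq:tie} holds with $q'$ in place of $q$ as well. The vectors $(q,1-q)$ and $(q',1-q')$ are linearly independent. Hence $T_{\mathsf a,e}=T_{\mathsf w,e}$ for both values of $e$, and so
\[
T=qT_{\mathsf a,0}+(1-q)T_{\mathsf w,1}.
\]
Now apply Equation~\eqref{eq:bic} to type $\mathsf h$ under $\mu^q$. For the report $\mathsf a$, keep only the terms with $e=0$ on the right-hand side. For the report $\mathsf w$, keep only those with $e=1$. This gives
\[
u\ge qT_{\mathsf a,0}-\tfrac15(q-A)-\tfrac12A,
\qquad
u\ge(1-q)T_{\mathsf w,1}-\tfrac15B_1-\tfrac12B_2 .
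\]
Adding these inequalities and using Equation~\eqref{eq:rent}, we get
\begin{equation}\label{eq:forced}
\tfrac15\xi+u+\tfrac3{10}A+\tfrac15B_1+\tfrac12B_2\ge\frac{1-q}5\ge\frac1{10}.
\end{equation}
Each coefficient in Equation~\eqref{eq:loss} is at least $5/6$ times the corresponding coefficient in Equation~\eqref{eq:forced}. Thus $3(U^\star-\profit_{\mu^q}(\Mech))\ge1/12$, as claimed.
\end{proof}

A near-optimal mechanism therefore identifies $q$ exactly, which a finite sample cannot do.

\begin{theorem}\label{thm:bic}
In the instance above, fix any $S$ and any $S$-sample learner. For all but countably many $q\in[2/5,1/2]$, its output satisfies $V_{\mu^q}(\Mech)\le\SUP(\mu^q)-1/36$ with probability one. In particular, $\ALG(\mu^q)\le\OPTB(\mu^q)-1/36$ for these $q$.
\end{theorem}
\begin{proof}
Let $\mathcal G_q$ be the set of mechanisms with $V_{\mu^q}(\Mech)>\SUP(\mu^q)-1/36$. This threshold is positive, so all of them are valid for $\mu^q$. By Lemma~\ref{lem:twopriors}, the sets $\mathcal G_q$ are pairwise disjoint. Given a sample, the distribution of the learner's output does not depend on $q$, and it can give positive probability to only countably many disjoint sets. There are finitely many possible samples. Hence, for all but countably many $q$, the output lies in $\mathcal G_q$ with probability zero. Finally, $\OPTB(\mu^q)=\SUP(\mu^q)$ by Lemma~\ref{lem:twopriors}.
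\end{proof}

Theorem~\ref{thm:bic} has two restrictions that Theorem~\ref{thm:main} does not have. It uses two exactly proportional types. It also requires the mechanism produced from the realized sample to be exactly BIC, as in Definition~\ref{def:learner}, so it makes no claim about secret samples or approximate incentives.

\newpage
\newpage
\appendix
\section*{Appendix}
\section{Omitted Proof from Section~\ref{sec:single}}\label{app:single}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
For each agent $i$, the functions $\one_P$ form a pointwise increasing chain with values in $[0,1]$, and so do the functions $p\one_P$. Group the members of each chain by the value of $\lfloor S\mu_if\rfloor$, and mark the smallest and the largest member of each group. At most $4N(S+1)$ functions are marked in total.

A function with values in $[0,1]$ has variance at most its mean. Let $\ell\coloneqq\ln(8NS(S+1))$. By Bernstein's inequality and a union bound, with probability at least $1-1/S$ every marked function satisfies
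\[
|\hat\mu_if-\mu_if|\le\sqrt{\frac{2\ell\,\mu_if}S}+\frac{2\ell}{3S}.
\]
Every member $f$ of a chain lies pointwise between two marked functions whose means are within $1/S$ of $\mu_if$. Since $\ell/S$ and $1/S$ are $O(\Lambda)$, there is an absolute constant $C_1$ such that all members satisfy
\[
|\hat\mu_if-\mu_if|\le C_1\bigl(\sqrt{\Lambda\,\mu_if}+\Lambda\bigr).
\]
Using $C_1\sqrt{\Lambda\,\mu_if}\le\mu_if/2+C_1^2\Lambda/2$, we deduce that $\mu_if\le2\hat\mu_if+(C_1^2+2C_1)\Lambda$. Hence $\mu_if$ may be replaced by $\min\{\mu_if,\hat\mu_if\}$ under the square root, at the cost of a larger absolute constant.
\end{proof}

\end{document}
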